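# The Price of Numerical Stability in Sparse Gaussian Processes via Collisions of Optimized Inducing Points

Claude

*Autonomous unpublished manuscript*

## Abstract

The inducing points of a sparse Gaussian process are often trained by minimizing a Kullback–Leibler divergence, and the resulting kernel matrices are often badly conditioned. We show that the objective itself can force this. Consider a Matérn prior with $r\ge2$ mean-square derivatives, $N$ observations drawn from the model on a growing region in any dimension, and a proportional number of inducing points. Almost surely, for large $N$, the objective has no minimizer, and every nearly optimal configuration contains order $N$ groups of $r$ nearly coincident points. A configuration with condition number $\kappa$ misses the infimum by at least $cN\kappa^{-1/(r-1)}$, and one with jitter $\varepsilon$ misses it by at least $cN\varepsilon^{1/r}$. For the squared exponential kernel, there are open sets of datasets on which approaching the infimum collapses all inducing points to one location. On the real line, we prove that the exponent of $\kappa$ is exact.

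## 1 Introduction

Gaussian processes are a standard tool for predicting an unknown function together with its uncertainty. On large datasets they are commonly approximated using inducing points. In the variational formulation of Titsias (2009), the locations of these points can be trained by minimizing the Kullback–Leibler divergence to the posterior.

The resulting linear algebra has to run in finite precision. Terenin et al. (2024) show that separation between inducing points controls its condition number, and give a cover tree algorithm that enforces separation. In their experiments, optimized inducing points predict best, but can be as badly conditioned as a random subsample. They suggest that a stable initialization may help.

This raises a question about the objective, independent of any optimizer: *can inducing points be nearly optimal and well conditioned at once, and if not, how much does stability cost?* There is reason to expect no conflict. Bauer et al. (2016) prove that a repeated inducing point is wasted, and conclude that the variational objective does not favor clumping. Two points that approach each other, however, carry a function value and a derivative, and this pair can be more useful than any two function values.

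The closest earlier work concerns other objectives. Crary and Stormann (2015) give numerical evidence for "twin points" in small kriging designs. Coalescing nodes are classical in nonlinear approximation (Braess, 1986), and de Silva and Lim (2008) show that best low-rank tensor approximations can fail to exist on sets of positive volume. For sparse Gaussian processes, Burt et al. (2020) bound the number of inducing points needed, and Xun (2026) proves lower bounds that remain valid when points merge. These works do not determine whether the variational objective forces collisions, how many points take part, or whether collisions occur in large typical datasets.

We (i) construct open sets of datasets that force a collision of any order up to the smoothness of the prior. Our main result (ii) shows that collisions occur almost surely, at positive density, for Matérn models on growing regions. From this we (iii) obtain lower bounds, linear in $N$, on the cost of a bounded condition number and of jitter. Finally, we (iv) show that the collision order and the condition number exponent are exact on the line.

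## 2 Gaussian Processes

Let $f\sim\mathrm{GP}(0,k)$ on $\mathbb R^d$. We observe values $y_1,\dots,y_N$ of $f$ at distinct inputs $x_1,\dots,x_N$, with independent Gaussian noise of variance $\sigma^2>0$. Hyperparameters are fixed. The kernel is stationary with $k(0)=1$. Its reproducing kernel Hilbert space is $H$, with norm $\|\cdot\|$, and $k_x=k(\cdot-x)$.

**Assumption 1.** *We have $k(x)=\int e^{i\omega\cdot x}\rho(\omega)\,d\omega$, where $\rho$ is a positive non-increasing function of $|\omega|$, and $k$ is real-analytic away from the origin.*

This holds throughout. The number of mean-square derivatives of $f$ is
$$r=\sup\Big\{j\in\mathbb N_0:\int|\omega|^{2j}\rho(\omega)\,d\omega<\infty\Big\}.$$
Then $k$ has bounded, uniformly continuous derivatives up to order $2r$, and $x\mapsto k_x\in H$ is $C^r$. The Matérn-$\nu$ kernel has $r=\lceil\nu\rceil-1$. The squared exponential kernel has $r=\infty$.

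### 2.1 Inducing Points

Define $A:H\to\mathbb R^N$ by $(Ag)_i=g(x_i)/\sigma$, and set
$$S=I+A^*A,\qquad \langle g,h\rangle_*=\langle g,Sh\rangle,\qquad w=\sigma^{-2}\sum_i y_ik_{x_i}.$$
The posterior mean is $\bar f=S^{-1}w$. For a finite-dimensional $V\subset H$ with orthogonal projection $\Pi_V$, let $Q_V=A\Pi_VA^*$. With $\Phi(Q)=\operatorname{tr}Q-\log\det(I+Q)$, define the *loss*
$$L(V)=\sigma^{-2}y^T\big[(I+Q_V)^{-1}-(I+AA^*)^{-1}\big]y+\Phi(AA^*)-\Phi(Q_V).\tag{1}$$
It is continuous and non-increasing in $Q_V$.

A finite set $z$ of inducing points gives $V(z)=\operatorname{span}\{k_{z_j}\}$ and $Q_{V(z)}=\sigma^{-2}K_{xz}K_{zz}^{-1}K_{zx}$. Then $L(z)=L(V(z))$ is twice the Kullback–Leibler divergence from the optimal variational approximation to the posterior (Titsias, 2009; Matthews et al., 2016). Completing the square, as in Wild et al. (2021) and Xun (2026), gives
$$L(V)=\min_{v\in V}L(V,v),\qquad L(V,v)=\|\bar f-v\|_*^2+\Phi(AA^*)-\Phi(Q_V).\tag{2}$$
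Training $M$ inducing points aims at $L_M=\inf_{|z|\le M}L(z)$.

### 2.2 Numerical Stability

Write $\operatorname{cond}=\lambda_{\max}/\lambda_{\min}$. We use one stability result from the interpolation literature.

**Result 2.** *For a Matérn kernel and $\delta>0$, there is a $\lambda>0$ such that $\lambda_{\min}(K_{zz})\ge\lambda$ for every finite $z$ whose pairwise distances are at least $\delta$.*

*Proof.* Wendland (2004, Theorem 12.3). ∎

**Definition 3.** The *price of stability* at level $\kappa$ is
$$\Delta_M(\kappa)=\inf\{L(z):|z|=M,\ \operatorname{cond}(K_{zz})\le\kappa\}-L_M.$$

If $L_M$ is attained, this price is zero for large $\kappa$.

Software usually replaces $K_{zz}$ by $K_{zz}+\varepsilon I$, where $\varepsilon$ is called *jitter*. Let $L^\varepsilon(z)$ be the resulting value of (1). Jitter decreases $Q$ and adds a ridge penalty to the minimization in (2), so
$$L^\varepsilon(z)\ge\min_{\beta}\Big\{L\Big(V(z),\sum_j\beta_jk_{z_j}\Big)+\varepsilon|\beta|^2\Big\}.\tag{3}$$
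For fixed $z$, we have $L^\varepsilon(z)-L(z)=O(\varepsilon)$.

### 2.3 Instability in Optimized Inducing Points

To see why points might attract, project a smooth odd function $g\in H$ on the line, with $g'(0)=1$, onto $V(\{-t,t\})$. The projection has squared norm $2g(t)^2/(1-k(2t))$.

For the Matérn-3/2 kernel $(1+|x|)e^{-|x|}$, this equals $1+\frac43t+O(t^2)$, so moving the points apart helps. For $e^{-x^2/2}$, it equals $1+(1+g'''(0)/3)t^2+O(t^4)$, so moving them apart hurts whenever $g'''(0)<-3$. This calculation is local, and involves two points and no data. We now turn to the global optimum of the full loss.

## 3 Numerical Stability in Optimized Sparse Approximations

### 3.1 Collisions of Arbitrary Order via Traps

We first construct datasets, called *traps*, that force a prescribed number of points to collide.

**Theorem 4.** *Let $2\le m\le\min(M,r)$ and $N\ge(d+2)M$. There are a constant $c>0$ and a nonempty open set of datasets of size $N$ on which, for all $z$ of size $M$ and all $0<\varepsilon\le1$,*
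$$L(z)-L_M\ge c\operatorname{cond}(K_{zz})^{-1/(m-1)},\qquad L^\varepsilon(z)-L_M\ge c\,\varepsilon^{1/m}.$$
*If $L(z)-L_M=\delta\le c$, then $z$ contains a set of $m$ points with diameter at most $\sqrt\delta/c$.*

*Proof.* Appendix B. ∎

For the squared exponential kernel we may take $m=M$. All inducing points then collapse together, and reaching accuracy $\delta$ requires a condition number of order at least $\delta^{-(M-1)}$.

### 3.2 Collisions in Typical Geospatial Data

Next we draw the data from the model.

**Assumption 5.** *Each cell $q+[-\frac12,\frac12)^d$, $q\in\mathbb Z^d$, receives $n_q$ independent uniform inputs. The counts $n_q$ are independent, identically distributed and bounded, with $\mathbb P(n_q=0)>0$ and $\mathbb P(n_q\ge(d+2)r)>0$. The inputs are independent of $f$ and the noise. The dataset consists of the observations in the cells with $|q|_\infty\le T$.*

An example is a stratified survey with at least $(d+2)r$ sites per cell, each independently missing with a fixed probability in $(0,1)$. The length scale of the kernel is arbitrary.

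**Theorem 6.** *Let $k$ be Matérn with $\nu>2$, let Assumption 5 hold, and fix $0<\alpha<\frac12$. There is a deterministic $c>0$ with the following property. Almost surely, for all sufficiently large $T$, all $M\in[\alpha N,(1-\alpha)N]$, all $z$ of size $M$ and all $0<\varepsilon\le1$,*
$$L(z)-L_M\ge cN\operatorname{cond}(K_{zz})^{-1/(r-1)},\qquad L^\varepsilon(z)-L_M\ge cN\varepsilon^{1/r}.$$
*In particular, $L_M$ is not attained. If $L(z)-L_M=\delta N$ with $\delta\le c$, then $z$ contains at least $cN$ disjoint sets of $r$ points, each with diameter at most $\sqrt\delta/c$.*

*Proof.* Appendix C. ∎

For the Matérn-5/2 kernel, stability therefore costs at least $c/\kappa$ per observation. Jitter costs at least $c\sqrt\varepsilon$ per observation, even if the inducing points are retrained for it.

A large dataset contains many traps surrounded by empty regions, as in the Lifshitz rare-region argument for random operators. Two difficulties remain. The other inducing points may be arbitrarily ill conditioned, so we need a bound on their influence that does not assume separation. All traps also share one budget of points, so we must show that most receive exactly $r$. We address these with a locality estimate valid for every $z$, followed by an exchange argument.

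### 3.3 Sharpness via Repulsion

On the line, the repulsion seen in Section 2.3 rules out larger collisions for every dataset.

**Theorem 7.** *Let $d=1$, fix any dataset and $1\le M\le N$, and put $m=\min(M,\max(r,1))$. Along any sequence of $M$-point sets with $L(z)\to L_M$, the points stay bounded and at most $m$ of them have a common limit. If $m=1$, the infimum is attained. Otherwise $\Delta_M(\kappa)=O(\kappa^{-1/(m-1)})$ as $\kappa\to\infty$.*

*Proof.* Appendix D. ∎

In dimension one, the condition $\nu>2$ in Theorem 6 is therefore necessary, and the exponent is exact.

**Corollary 8.** *In the setting of Theorem 6 with $d=1$, almost surely, for each sufficiently large $T$ and each admissible $M$, we have $\Delta_M(\kappa)=\Theta(\kappa^{-1/(r-1)})$ as $\kappa\to\infty$. The upper constant may depend on the dataset.*

*Proof.* Combine Theorems 6 and 7. ∎

## 4 Conclusion

For smooth Matérn priors on typical spatial data, any procedure that drives the variational loss to its infimum also drives the condition number to infinity, whatever its initialization. The limits are derivatives of $f$, which gives a reason to consider derivative inducing variables (Padidar et al., 2021) even when no derivatives are observed.

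The constant in Theorem 6 comes from rare events, so it does not predict the size of the effect in practice. We have not proved that theorem for the squared exponential kernel or on a fixed domain, and the exact exponent for $d\ge2$ remains open.

## Appendix A. Spans of Inducing Points

Throughout the appendices, positive constants $c,C$ may change from line to line.

### A.1 Comparing Spans

Fix a finite-dimensional $V\subset H$ and let $\Gamma=I-(I+Q_V)^{-1}$, so that $0\preceq\Gamma\preceq I$. Put $w_0=\bar f$ and $w_l=A^*\Gamma^{1/2}e_l$ for $1\le l\le N$. All of these are combinations of the $k_{x_i}$. Write $\|\cdot\|_0=\|\cdot\|_*$ and $\|\cdot\|_l=\|\cdot\|$ for $l\ge1$. Let $v_l$ be the $\|\cdot\|_l$-projection of $w_l$ onto $V$.

**Lemma 9.** *(a) For every finite-dimensional $V'$ and all $v_l'\in V'$,*
$$L(V')-L(V)\le\sum_{l=0}^N\big(\|w_l-v_l'\|_l^2-\|w_l-v_l\|_l^2\big).$$
*(b) Let $D=AA^*-Q_V$. If $k_{x_i}\notin V$, adding it to $V$ lowers $L$ by at least $t-\log(1+t)>0$, where $t=|De_i|^2/D_{ii}$.*

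*Proof.* The function $\Phi$ is convex, with gradient $\Gamma$ at $Q_V$, and $\operatorname{tr}(\Gamma Q_{V'})=\sum_{l\ge1}\|\Pi_{V'}w_l\|^2$. The tangent inequality and (2) give (a).

In (b), $Q_V$ increases by $bb^T$, where $b=De_i/\sqrt{D_{ii}}$. Its trace increases by $t$, and $\log\det(I+Q_V)$ increases by at most $\log(1+t)$. The first term of (1) does not increase. ∎

### A.2 Limits of Spans

Consider sets $z^n$ of a fixed size in which each point $z_j^n$ either converges or escapes to infinity. Call the distinct finite limits *sites*, and let $m_a$ be the number of points tending to the site $a$. We identify limits by polynomial annihilation, a device also used by Xun (2026).

**Lemma 10.** *Suppose $v_n\in V(z^n)$ converges weakly to $v$. Then $\langle v,\cdot\rangle=\sum_a\mu_a$, where $\mu_a$ is a combination of derivatives at $a$ of order at most $\min(m_a-1,r)$. If polynomials $q_n\to q$ of bounded degree vanish at the points tending to $a$, then the distribution $q\mu_a$ is zero.*

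*Proof.* Let $\mathcal B$ be the Schwartz functions with compactly supported Fourier transform. This space is dense in $H$ and closed under multiplication by polynomials. Fix $\zeta\in\mathcal B$ with $\zeta(0)=1$.

Suppose first that $q_n$ vanishes at all non-escaping points. For $g\in\mathcal B$, the function
$$q_n\,g\prod_{j\text{ escaping}}\big(1-\zeta(\cdot-z_j^n)\big)$$
vanishes on $z^n$, has spectrum in a fixed ball, and tends to $qg$ in $L^2$. Since $\rho$ is bounded below on balls, it also converges in $H$. Hence $\langle v,qg\rangle=0$.

Write $\langle v,g\rangle=\int\hat g\,h$ with $h\in L^2(\rho)$. We have shown that $q(-i\partial)h=0$. For each coordinate $l$, take $q_n=\prod_j(x-z^n_j)_l$, over the non-escaping points. Then $h$ satisfies a constant-coefficient differential equation in each variable, so it is an exponential polynomial with real frequencies. Equivalently, $\langle v,\cdot\rangle$ is a distribution with finite support. Taking $q_n=\prod_j|x-z_j^n|^2$ shows that this support consists of sites.

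For the last assertion, multiply the given $q_n$ by $\prod|x-z_j^n|^2$ over the points tending to other sites. The limit of this factor is nonzero at $a$, so $q\mu_a=0$. Products of $m_a$ linear factors now give $(x-a)^\gamma\mu_a=0$ whenever $|\gamma|=m_a$. Thus $\mu_a$ has order below $m_a$.

Finally, let $j$ be the highest order present. Rescaling and the Riemann–Lebesgue lemma give $\int_{|\omega|\le\Omega}|h|^2\ge c\,\Omega^{d+2j}$ for large $\Omega$. Since $\rho$ is a mixture of indicators of centered balls, $h\in L^2(\rho)$ implies $j\le r$. ∎

## Appendix B. Traps

### B.1 Coordinates near a Collision

Fix $2\le m\le\min(M,r)$ and distinct sites $0,a_1,\dots,a_{M-m}$. Let $\mathcal P$ be the univariate polynomials of degree below $m$. We use the parameters
$$\theta=\big(s,g,p,(b_j,c_j)_{j\le M-m}\big),\qquad u\in\mathbb R^m,\quad \sum_i u_i=0,$$
where $s,c_j\in\mathbb R$, $g\in\mathcal P^{d-1}$, $p\in\mathcal P$ and $b_j\in\mathbb R^d$. Put $\gamma(t)=(t,g(t))$. With $\lambda$ uniform on the probability simplex in $\mathbb R^m$, define $v(\theta,u)\in H$ by
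$$\langle v(\theta,u),h\rangle=\mathbb E\,\big(p\cdot(h\circ\gamma)\big)^{(m-1)}(s+\lambda\cdot u)+\sum_jc_jh(b_j).\tag{4}$$
Let $J(\theta,u):\mathbb R^M\to H$ be the linear map $(p,(c_j))\mapsto v$, and let $V(\theta,u)$ be its range.

When the $u_i$ are distinct, the Hermite–Genocchi formula turns the expectation in (4) into
$$(m-1)!\sum_i\frac{p(s+u_i)\,h(\gamma(s+u_i))}{\prod_{i'\ne i}(u_i-u_{i'})}.\tag{5}$$
In that case $V(\theta,u)=V(z(\theta,u))$, where $z(\theta,u)$ consists of the points $\gamma(s+u_i)$ and $b_j$. Whenever we write $z(\theta,u)$, the $u_i$ are understood to be distinct.

The base point $\theta^\circ$ has $s=0$, $g=0$, $p=1$, $b_j=a_j$ and $c_j=1$. There
$$v^\circ=v(\theta^\circ,0)=\partial_1^{m-1}k_0+\sum_jk_{a_j},$$
with the derivative taken in the subscript.

A *box* is a set $\{|\theta-\theta^\circ|\le t,\ |u|\le t\}$. We take boxes small enough that the continuous map $J$ is injective, the points $\gamma(s+u_i)$ lie in the unit ball, and $p(s+u_i)\ge\frac12$. By (5), some coefficient of $v(\theta,u)$ then has size at least $c|u|^{1-m}$, while $\|v(\theta,u)\|\le C$. Since $\lambda_{\max}\ge1$, every $z\supseteq z(\theta,u)$ satisfies
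$$\operatorname{cond}(K_{zz})\ge c\,|u|^{-2(m-1)}.\tag{6}$$

For a function $F$ on a box, set
$$F^\sharp(\theta,u)=\frac{F(\theta,u)-F(\theta,0)}{|u|^2},\qquad [F]=\sup|F|+\sup|F^\sharp|.$$
Call $F$ *regular* if $[F]<\infty$, $F(\cdot,0)$ is $C^2$, and $F^\sharp$ has a limit $\dot F$ at $(\theta^\circ,0)$.

**Lemma 11.** *(a) If $h\in H\cap C^{m+1}$, then $J^*h$ and $\langle v,h\rangle$ are regular, with $[\cdot]$ at most $C\|h\|_{C^{m+1}}$. This norm is taken over the unit balls around the sites.*

*(b) $J^*J$ is regular.*

*(c) A smooth function of regular functions is regular. This composition is Lipschitz in $[\cdot]$ when the arguments are bounded in $[\cdot]$ and take values in a compact convex subset of its domain.*

*Proof.* We have $\mathbb E(\lambda\cdot u)=0$ and $\mathbb E(\lambda\cdot u)^2=|u|^2/(m(m+1))$. Taylor's theorem in (4) gives (a). Each entry of $J^*J$ is the expectation of a function of $(\theta,\lambda\cdot u,\lambda'\cdot u)$, with $\lambda'$ an independent copy of $\lambda$. That function is $C^2$ because $k\in C^{2m}$, which gives (b). Part (c) follows by integrating the gradient along the segment between the values of the arguments at $(\theta,0)$ and $(\theta,u)$. ∎

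**Lemma 12.** *For each box there is a $c_0>0$ with the following property. If $|z|\le M$, $v\in V(z)$ and $\|v-v^\circ\|\le c_0$, then $(z,v)=(z(\theta,u),v(\theta,u))$ for some $(\theta,u)$ in the box.*

*Proof.* Otherwise, take counterexamples with $v_n\to v^\circ$, and pass to a subsequence as in Lemma 10. That lemma forces exactly $m$ points to tend to $0$, and one to each $a_j$.

For each coordinate $l\ge2$, counting dimensions gives a unit-norm polynomial $\alpha_nx_l-g_n(x_1)$, with $g_n\in\mathcal P$, that vanishes at those $m$ points. By Lemma 10, any limit of these polynomials annihilates the distribution $\partial_1^{m-1}\delta_0$. This forces $g_n\to0$ and $|\alpha_n|\to1$.

The $m$ points therefore lie on curves $\gamma$ with $g\to0$. Their first coordinates are distinct and define $s\to0$ and $u\to0$. Since $J$ converges to an injective map, the coefficients $(p,(c_j))$ converge to their base values. This is a contradiction. ∎

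### B.2 Construction of Traps

**Proposition 13.** *Let $N\ge(d+2)M$. There are a nonempty bounded open set $\mathcal U$ of datasets of size $N$, a box $\mathcal N$, and $Y,\eta>0$ such that the following hold on $\mathcal U$.*

*(T1) If $|z|\le M$, $v\in V(z)$ and $L(V(z),v)\le L_M+\eta$, then $z=z(\theta,u)$ and $v=Yv(\theta,u)$ for some $(\theta,u)\in\mathcal N$.*

*(T2) The function $F(\theta,u)=L(V(\theta,u),Yv(\theta,u))$ satisfies $F^\sharp\ge\frac14$ on $\mathcal N$.*

*If $M=m$ and $\tau>0$ is given, we can also arrange that $|x_i|<\tau$ for all $i$, $L_m<\tau$, and $L_{m-1}>1/\tau$.*

*Proof.* **Step 1: inputs.** At the base point, the $\theta$-derivatives of $\langle v,h\rangle$ and the limit of $\langle v,h\rangle^\sharp$ are nonzero multiples of
$$\partial_1^ih(0)\ \ (i\le m+1),\qquad \partial_1^i\partial_lh(0)\ \ (i<m,\ l\ge2),\qquad h(a_j),\qquad\partial_lh(a_j).$$
Here $p$ gives $\partial_1^i$ for $i<m$, the variable $s$ gives $\partial_1^m$, and $\sharp$ gives $\partial_1^{m+1}$. These are $n_0=2+md+(d+1)(M-m)\le(d+1)M$ independent distributions.

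If $\mu$ is a nonzero combination of them, then $x\mapsto\mu(k_x)$ is continuous and analytic off the sites. It is not identically zero, since $\rho>0$. So it cannot vanish throughout a punctured neighborhood $O$ of the sites. We can therefore choose $n_0$ inputs in $O$ whose features $k_{x_i}$ span a space $W$ on which these $n_0$ functionals can be prescribed freely.

Add the inputs $a_j$, then $m$ copies of the origin, then further distinct points of $O$ until there are $N$. This defines $A$. The repeated inputs are separated in Step 4.

**Step 2: target.** By Lemma 11 and Step 1, we can choose $h\in W$ so that the regular function
$$G(\theta,u)=-2\langle h,v(\theta,u)\rangle-\Phi(Q_{V(\theta,u)})$$
has $\nabla_\theta G(\theta^\circ,0)=0$ and $\dot G=1$. For now, take $w=YSv^\circ+h/Y$ and define the loss by (2). Then
$$L(V,Yv)=Y^2\|v-v^\circ\|_*^2-2\langle h,v-v^\circ\rangle+Y^{-2}\langle h,S^{-1}h\rangle+\Phi(AA^*)-\Phi(Q_V).\tag{7}$$

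**Step 3: the minimum.** Pairing $v(\theta,u)-v^\circ$ with the appropriate dual basis of $W$ gives the vector $(\theta-\theta^\circ,|u|^2)$, up to an error of smaller order. Thus, on a box $\mathcal N_0$ independent of $Y$,
$$\|v-v^\circ\|\ge c|\theta-\theta^\circ|,\qquad G-G(\theta^\circ,0)\ge\tfrac12|u|^2-C|\theta-\theta^\circ|^2.$$
For large $Y$, it follows that
$$F-F(\theta^\circ,0)\ge|\theta-\theta^\circ|^2+\tfrac12|u|^2\quad\text{on }\mathcal N_0.\tag{8}$$

By Lemma 12, a pair $(z,v)$ not represented in $\mathcal N_0$ has $t=\|v-v^\circ\|\ge c_0$. By (7), $L(V(z),Yv)$ then exceeds $F(\theta^\circ,0)$ by at least $Y^2t^2-2\|h\|t-C$, which is at least $1$ for large $Y$. Fix such a $Y$. Letting $u\to0$ with distinct entries shows that $L_M=F(\theta^\circ,0)$.

The first term of (7) is regular, since $Sv^\circ\in C^{m+1}$. It is nonnegative and vanishes at the base point, so $\dot F\ge\dot G=1$. Choose a box $\mathcal N\subset\mathcal N_0$ on which $F^\sharp\ge\frac12$. By (8), (T1) holds with tolerance $3\eta$ for some $\eta>0$.

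**Step 4: actual data.** Our $w$ is a combination of input features, apart from the term $Y\partial_1^{m-1}k_0$. Move the copies of the origin to $0,te_1,\dots,(m-1)te_1$, and replace this derivative by the corresponding difference quotient. The inputs are now distinct, and the coefficients of $w$ define $y$.

As $t\to0$, the changes in $w$ and in each $k_{x_i}$ tend to zero both in $H$ and in $C^{m+1}$. Hence $L(V,v)$ changes by $o(1)$, uniformly over all $V$ and bounded $v$. Only bounded $v$ occur in the sublevel sets in question. By Lemma 11, $F$ changes by $o(1)$ in $[\cdot]$. This gives (T1) and (T2) for small $t$. The same estimates apply to further small changes of the data, which gives $\mathcal U$.

Finally, let $M=m$. Before the perturbation, (7) and $\nabla\Phi\preceq I$ give
$$L_m\le\|h\|^2/Y^2+\sigma^{-2}\sum_i\|k_{x_i}-k_0\|^2.$$
Lemma 12 gives $L_{m-1}\ge(c_0Y-\|h\|/Y)^2$ for large $Y$. Choose $O$ small, then $Y$ large, then the perturbation small. ∎

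### B.3 Proof of Theorem 4

Take a dataset in $\mathcal U$. By continuity, $F(\theta,0)\ge L_M$. So every pair in (T1) satisfies
$$L(V(z),v)-L_M\ge|u|^2/4,$$
and every other pair has excess at least $\eta$. Applying this to the optimal $v$ gives the diameter bound and, by (6), the condition number bound.

For jitter, apply it to the minimizer in (3). By (5), the excess is at least
$$\min\big(\eta,\ |u|^2/4+c\varepsilon|u|^{-2(m-1)}\big)\ge c\varepsilon^{1/m}.\qquad∎$$

## Appendix C. Geospatial Data

Here $\rho\propto(\ell^{-2}+|\omega|^2)^{-\nu-d/2}$, so $H$ is the Sobolev space of order $\nu+d/2$. The kernel and all its derivatives decay exponentially away from the origin. Since the counts $n_q$ are bounded, Gershgorin's theorem gives $\|A\|\le C$. No constant below depends on $T$ or $z$.

### C.1 Locality without Separation

For a function $\varphi$, define
$$T_\varphi\sum_j\beta_jk_{z_j}=\sum_j\varphi(z_j)\beta_jk_{z_j}.$$
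This map preserves every $V(z)$. It is the adjoint of multiplication by $\varphi$, so its norm is controlled by finitely many derivatives of $\varphi$. Let $\chi_q=\chi(\cdot-q)$, $q\in\mathbb Z^d$, be a smooth partition of unity with $\chi$ supported in $[-1,1]^d$.

Define $G_Vg\in V$ by $\langle G_Vg,h\rangle_*=\langle g,h\rangle$ for all $h\in V$. Then $G_V$ is self-adjoint, $\|G_V\|\le1$, and $G_Vw$ is the minimizer in (2). The next proof uses the exponential weights of Combes and Thomas (1973).

**Lemma 14.** *For every finite $z$, with $V=V(z)$, and all $x$ and $q$,*
$$\|T_{\chi_q}G_Vk_x\|+\|T_{\chi_q}\Pi_Vk_x\|\le Ce^{-c|x-q|}.$$

*Proof.* Write $T_\xi$ for the map given by $\varphi(x)=e^{\xi\cdot x}$. For small $\xi$, the function $e^{\xi\cdot x}k(x)$ has spectral density $\rho(\omega+i\xi)=\rho(\omega)(1+O(|\xi|))$, uniformly in $\omega$. Hence, for finite combinations $a,b$ of features,
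$$\langle T_{-\xi}a,T_\xi b\rangle=\langle a,B_\xi b\rangle,\qquad\|B_\xi-I\|\le C|\xi|.$$
In particular $(T_\xi b)(x)=e^{\xi\cdot x}(B_\xi b)(x)$. If $|\xi|$ is a small enough constant, then
$$\langle T_{-\xi}a,T_\xi a\rangle_*=\langle a,B_\xi a\rangle+AB_{-\xi}a\cdot AB_\xi a\ge\tfrac12\|a\|^2.$$

Take $a=T_\xi G_Vk_x$. Since $T_\xi a\in V$, the left side equals $(T_\xi a)(x)$. Thus $\|a\|\le Ce^{\xi\cdot x}$. Applying $T_\varphi$ with $\varphi(x')=\chi_q(x')e^{-\xi\cdot x'}$ gives
$$\|T_{\chi_q}G_Vk_x\|\le Ce^{\xi\cdot(x-q)}.$$
Choose $\xi$ opposite to $x-q$. For $\Pi_V$, omit the terms containing $A$. ∎

### C.2 Exchanging Inducing Points

Put $Y_q=\sum_i(1+|y_i|)e^{-c|x_i-q|}$, with $c$ from Lemma 14.

**Lemma 15.** *Let $\varphi=\sum_{q\in\mathcal Q}\chi_q$ for a finite set $\mathcal Q$. Deleting inducing points at which $\varphi=1$ raises $L$ by at most $C(\sum_{q\in\mathcal Q}Y_q)^2$. In particular, emptying cell $q$ costs at most $CY_q^2$.*

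*Proof.* Use Lemma 9(a) with $v_l'=v_l-T_\varphi v_l$. By Pythagoras' theorem and $\Gamma\preceq I$, the increase is at most
$$\sum_l\|T_\varphi v_l\|_l^2\le C\|T_\varphi G_Vw\|^2+\sigma^{-2}\sum_i\|T_\varphi\Pi_Vk_{x_i}\|^2.$$
Apply Lemma 14. For the last claim, note that neighboring $Y_q$ are comparable. ∎

The infinite field of observations is stationary and mixing under lattice shifts. It is built from independent cells and an independent Gaussian field whose covariance tends to zero. We can therefore use the ergodic theorem.

**Lemma 16.** *There are deterministic $\mu_-,\mu_+>0$ such that, almost surely for large $T$:*

*(a) if $|z|\le(1-\alpha)N$, adding a suitable point lowers $L$ by at least $\mu_-$;*

*(b) if $|z|\ge\alpha N$, some cell containing $j\ge1$ inducing points can be emptied at cost at most $\min(\mu_+j,\ C\log N)$.*

*Proof.* For small $\delta$, the ergodic theorem gives at least $(1-\alpha/2)N$ inputs at pairwise distances at least $\delta$. By Result 2 and interlacing, $AA^*$ has at least that many eigenvalues of size at least $\lambda/\sigma^2$. Since $\operatorname{rank}Q_V\le(1-\alpha)N$, the matrix $D=AA^*-Q_V$ has at least $\alpha N/2$ such eigenvalues. Hence
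$$\max_{i:D_{ii}>0}\frac{|De_i|^2}{D_{ii}}\ge\frac{\operatorname{tr}D^2}{\operatorname{tr}D}\ge\frac{\alpha\lambda^2}{2\sigma^2},$$
and Lemma 9(b) gives (a).

For (b), the Schur test and the ergodic theorem give $\sum_qY_q^2\le C\sum_i(1+y_i^2)\le CN$. Gaussian tails and the Borel–Cantelli lemma give $\max_qY_q^2\le C\log N$. Apply Lemma 15 to the occupied cell with the smallest ratio of $Y_q^2$ to its number of inducing points. ∎

### C.3 Isolated Traps

Apply Proposition 13 with $M=m=r$ and $\tau<\frac12$, using a dataset size that $n_q$ takes with positive probability. Cell $q$ is an *$R$-isolated trap* if, after translating $q$ to the origin, its data lie in $\mathcal U$ and all other observations satisfy $|x_i|\ge R$ and $|y_i|\le|x_i|$.

Consider such a trap at the origin. Let $L^0$, $A_0$ and $w^0$ refer to its data alone, and let $A_1$ and $w^1$ refer to the remaining data. Given any finite $z$, put
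$$z_{\rm in}=z\cap\{|x|\le R/3\},\qquad z_{\rm out}=z\cap\{|x|\ge2R/3\}.$$

**Lemma 17.** *There are numbers $\epsilon_R>0$, tending to zero as $R\to\infty$ and independent of $z$ and the data, such that the following hold for large $R$.*

*(a) $\big|L(z)-L(z_{\rm out})-L^0(z_{\rm in})+L^0(\emptyset)\big|\le\epsilon_R$.*

*(b) Suppose $z=z_{\rm in}\cup z_{\rm out}$, $|z_{\rm in}|=m$ and $L^0(z_{\rm in})\le L^0_m+\eta/2$. Then for some $(\theta,u)\in\mathcal N$, we have $z_{\rm in}=z(\theta,u)$, and the part of $G_{V(z)}w$ carried by $z_{\rm in}$ is $Yv(\theta,u)$. These $m$ points can be moved within the unit ball so that $L$ falls by at least $|u|^2/6$.*

*Proof.* The annulus $R/3\le|x|\le2R/3$ meets the supports of $O(R^d)$ functions $\chi_q$, each with $Y_q\le Ce^{-cR}$. By Lemma 15, deleting its inducing points changes $L$ by $o(1)$. We may therefore assume it contains none.

**Step 1: separated subspaces.** Let $P_0$ and $P_1$ project onto the closed spans of the $k_x$ with $|x|\le R/3$ and $|x|\ge2R/3$, respectively. Let $|h|_{\rm loc}$ be the $C^{m+1}$ norm of $h$ on the unit ball. For $|q|\ge R/2$, we claim that
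$$\|P_0T_{\chi_q}\|_{\rm HS}\le Ce^{-c|q|},\qquad|T_{\chi_q}h|_{\rm loc}\le Ce^{-c|q|}\|h\|,\tag{9}$$
where HS denotes the Hilbert–Schmidt norm.

Indeed, $(T_{\chi_q}h)(x)=\langle h,\chi_qk_x\rangle$, and on $|x|\le R/3+1$ each derivative of $x\mapsto\chi_qk_x\in H$ is $O(e^{-c|q|})$. This gives the second bound. For the first, $P_0g=P_0(\psi g)$ for a cutoff $\psi$ of the inner ball. Multiplication by such a cutoff maps a Sobolev space of sufficiently high order into $H$ with Hilbert–Schmidt norm $O(R^{d/2})$. Powers of $R$ are absorbed by the exponential.

The bounds (9) also hold for a slightly wider cutoff equal to one on the support of $\chi_q$. Summing over $q$ then gives, uniformly,
$$\|P_0P_1\|_{\rm HS}=o(1),\qquad|P_1h|_{\rm loc}=o(1)\|h\|.\tag{10}$$
It also gives
$$\|P_0h\|+|h|_{\rm loc}=o(1)\tag{11}$$
for every finite combination $h$ of features with $|x|\ge2R/3$ such that $\|T_{\chi_q}h\|\le C(1+|q|)$ for all $q$.

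**Step 2: eliminating the outer points.** Write $V_1=V(z_{\rm out})$, $\Pi=\Pi_{V_1}$ and $G=G_{V_1}$. Let $J:\mathbb R^n\to\operatorname{ran}P_0$ be injective, with range $V_0$. Put
$$P=J^*(I-\Pi)J,\quad P_*=J^*(S-SGS)J,\quad U=A(I-\Pi)J,\quad b=J^*(w-SGw).$$
The determinant $\det(I+Q_V)$ is the ratio of the Gram determinants of a basis of $V$ in the two inner products. Taking Schur complements in (2) therefore shows that $L(V_0+V_1)-L(V_1)$ is the minimum over $\beta$ of
$$\beta^TP_*\beta-2b\cdot\beta+\log\det P_*-\log\det P-\operatorname{tr}(P^{-1}U^*U).\tag{12}$$
Let $a=A_0J$. Replacing $(P,P_*,U^*U,b)$ by $(J^*J,\ J^*J+a^*a,\ a^*a,\ J^*w^0)$ turns (12) into $L^0(V_0,J\beta)-L^0(\emptyset)$.

To compare the two, set $j=P_1J$. The operators $\Pi$, $G$ and $A_1$ factor through $P_1$, so
$$P_1SJ=(I+A_1^*A_1)j+P_1A_0^*a,\qquad U=\big(a-A_0\Pi j,\ A_1(I-\Pi)j\big).$$
Each of the three matrix differences is thus a sum of boundedly many terms of the forms
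$$j^*Xj,\qquad a^*Xj,\qquad j^*Xa,\qquad -a^*A_0GA_0^*a,$$
with $X$ bounded and independent of $J$. By (10), $\|A_0GA_0^*\|=o(1)$. The remaining difference is
$$b-J^*w^0=J^*h-a^*A_0Gw,\qquad h=w^1-(I+A_1^*A_1)Gw.$$
Lemma 14 gives $\|T_{\chi_q}Gw\|\le CY_q\le C(1+|q|)$. By the decay of $k$, this implies $|(Gw)(x)|\le C(1+|x|)$. So (11) applies to both $Gw$ and $h$.

**Step 3: conclusions.** First take $J$ to be an isometry onto $V(z_{\rm in})$. Then $\|j\|_{\rm HS}=o(1)$ and $\|a\|_{\rm HS}\le C$. The matrix differences are $o(1)$ in trace norm, and $|b-J^*w^0|=o(1)$, uniformly in $n$. Hence (12) changes by $o(1)(1+|\beta|^2)$. The minimizing $\beta$ is bounded in both versions, which proves (a).

Under the hypotheses of (b), the same estimate shows that the minimizer of (12) satisfies $L^0(V_0,J\beta)\le L^0_m+\eta$. Then (T1) supplies $(\theta,u)$.

Now take $J=J(\theta,u)$ and $\beta=Yp$, and regard (12) as a function $\tilde F$ on $\mathcal N$. Lemma 11(a) and (10) give $[j]=o(1)$ and $[a]\le C$. Together with (11), this shows that all four differences are $o(1)$ in $[\cdot]$. Lemma 11(c) and (T2) yield $\tilde F^\sharp\ge\frac15$ for large $R$. Replacing $u$ by $tu$, with $t>0$ small, proves (b). ∎

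### C.4 Proof of Theorem 6

**Choice of constants.** Take $\mu_\pm$ from Lemma 16. Next choose $\mathcal U$ so that
$$L^0_m\le\mu_-/4,\qquad L^0_{m-1}\ge2m\mu_++\mu_-.$$
Then take $R$ large enough that $\epsilon_R\le\min(\mu_-,\eta)/20$.

With positive probability, cell $0$ has data in $\mathcal U$ and all other cells meeting the ball of radius $R$ are empty. Conditionally on all inputs and on the data in cell $0$, the other $y_i$ are Gaussian with bounded means and variances. For large $R$, a union bound shows that all of them satisfy $|y_i|\le|x_i|$ with probability at least $\frac12$.

By the ergodic theorem, there is thus a deterministic $p_0>0$ such that, almost surely for large $T$, the dataset contains $n=\lceil p_0N\rceil$ isolated traps whose balls of radius $R$ are disjoint. Fix these traps and a set $z$ of size $M$, and write $X=L(z)-L_M$.

**Exchange argument.** The points of a trap are the inducing points at distance less than $2R/3$ from its center. To *reset* a trap, replace them by $m$ points in its unit ball with $L^0\le L^0_m+\epsilon_R$. Such points exist by (T1). By two applications of Lemma 17(a), a reset changes $L$ by at most
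$$L^0_m-L^0(z_{\rm in})+3\epsilon_R.$$
This holds whatever the other inducing points are, so traps can be modified one after another. We split the traps into four classes and improve $z$ separately for each.

1. *More than $m$ points ($n_1$ traps).* Each reset costs at most $\mu_-/2$ and frees a point. Reusing $n_1$ freed points through Lemma 16(a) gives $X\ge n_1\mu_-/2$.

2. *Fewer than $m$ points ($n_2$ traps).* Each reset gains at least $2m\mu_+$ and adds at most $m$ points. Empty cells through Lemma 16(b) until at most $M$ points remain. The deletions before the last remove at most $mn_2$ points in total, and the last costs at most $C\log N$. Hence $X\ge mn_2\mu_+-C\log N$.

3. *Exactly $m$ points, with $L^0(z_{\rm in})>L^0_m+\eta/2$ ($n_3$ traps).* Resetting gives $X\ge n_3\eta/4$.

4. *All other traps.* By (T1), their $m$ points all lie in $z_{\rm in}$, so Lemma 17(b) applies. The value $|u|$ depends only on $z_{\rm in}$. Hence $X\ge\frac16\sum|u|^2$, summed over this class.

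If $X\le c_1N$ for a small constant $c_1$, and $T$ is large, then $n_1+n_2+n_3\le n/2$. At least $n/4$ traps of the fourth class then satisfy
$$|u|^2\le24X/n\le CX/N.\tag{13}$$
This gives the diameter claim, and (6) gives the condition number bound. If $X>c_1N$, that bound holds because condition numbers are at least one.

**Jitter.** Write $L^\varepsilon(z)-L_M=\delta N$. We may assume $\delta$ is below a small constant. Let $v=\sum_j\beta_jk_{z_j}$ minimize (3), and let $e=v-G_{V(z)}w$. Then
$$\delta N\ge X+\|e\|^2+\varepsilon|\beta|^2.$$
Let $\psi_q$ be translates to the traps of a cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Then $\sum_q\|T_{\psi_q}e\|^2\le C\|e\|^2$. This is dual to $\|\sum_q\psi_qg_q\|^2\le C\sum_q\|g_q\|^2$, which holds for integer Sobolev orders by disjointness of supports, and for other orders by interpolation.

At least $n/8$ traps satisfying (13) therefore also have $\|T_{\psi_q}e\|^2\le C\delta$. At each of them, $T_{\psi_q}v=YJ(\theta,u)p'$ for some $p'\in\mathcal P$ with $|p'-p|\le C\sqrt\delta$, so $p'\ge\frac14$ at the nodes. By (5) and (13), $|\beta|^2\ge cN\delta^{-(m-1)}$. Hence $\delta^m\ge c\varepsilon$. ∎

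## Appendix D. The Real Line

We prove Theorem 7. Take a minimizing sequence. Pass to a subsequence as in Lemma 10, along which orthonormal bases of the spans converge weakly to $h_1,\dots,h_M$. By that lemma, all $h_j$ lie in
$$W=\operatorname{span}\{\partial^jk_a: a\text{ a site},\ j\le\min(m_a-1,r)\}.$$
Since $\sum_jh_j\otimes h_j\preceq\Pi_W$, monotonicity of (1) gives $L(W)\le L_M$.

**No point is wasted.** Let $W'$ be spanned by features at finitely many sites together with their first few consecutive derivatives. Then $W'$ is a limit of spans of $\dim W'$ points. If $\dim W'<M\le N$, some $k_{x_i}$ lies outside $W'$, and Lemma 9(b) gives
$$L(W')>L_M.\tag{14}$$
Therefore $\dim W=M$ and $L(W)=L_M$. No point escapes, and $m_a\le r+1$ at each site. This settles $r=0$, so assume $r\ge1$.

**Opening the collisions.** Let $z(t)$ consist of $m_a$ points with spacing $t$, centered at each site $a$. For $j<m_a$, let $D_{a,j}(t)\in V(z(t))$ represent the $j$th derivative at $a$ of the polynomial interpolating at these $m_a$ points. Its Fourier symbol is
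$$e^{i\omega a}(i\omega)^j\phi_{a,j}(t\omega).$$
By exactness on polynomials and symmetry of the nodes, $\phi_{a,j}$ is real, even, smooth and bounded, with value one at zero. Hence $|\phi_{a,j}(\tau)-1|\le C\min(1,\tau^2)$.

Consider how the inner products of the $D_{a,j}(t)$ with each other, and with the $k_{x_i}$, differ from their values at $t=0$. For different locations the change is $O(t^2)$, since $k$ is smooth there and the nodes are symmetric. For orders $i,j$ at the same location, the Fourier integral shows that the change is zero when $i+j$ is odd, and is $O(t^2)$ when $i+j\le2r-2$.

The only remaining case is $i=j=r$, which requires $m_a=r+1$. Then $D_{a,r}(t)$ is a central difference quotient, and its squared norm falls by
$$\gamma(t)=\int\omega^{2r}\Big[1-\Big(\frac{\sin(t\omega/2)}{t\omega/2}\Big)^{2r}\Big]\rho(\omega)\,d\omega.$$
By Fatou's lemma and the definition of $r$, we have $\gamma(t)/t^2\to\infty$.

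Apply Lemma 9(a) with $V=W$, obtaining $v_l'$ from $v_l$ by replacing each $\partial^jk_a$ with $D_{a,j}(t)$. This gives
$$0\le L(z(t))-L_M\le Ct^2-b\,\gamma(t).\tag{15}$$
Here $b$ is the sum of the squared coefficients of the $\partial^rk_a$ in all the $v_l$, and the last term is absent if no site has $m_a=r+1$.

If such a site existed, letting $t\to0$ in (15) would give $b=0$. By Lemma 9(a), we could then remove $\partial^rk_a$ from $W$ without raising the loss, contradicting (14). Hence $m_a\le m$ at every site. If $m=1$, then $W$ is a span of $M$ distinct points, and the infimum is attained.

**Conditioning.** The Gram matrix of the $D_{a,j}(t)$ converges to an invertible matrix, and their coefficients in the features of $z(t)$ are $O(t^{1-m})$. Thus $\operatorname{cond}(K_{z(t)z(t)})\le Ct^{-2(m-1)}$. For $m\ge2$, choosing $t^2$ of order $\kappa^{-1/(m-1)}$ in (15) completes the proof. ∎
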